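# Limits of branch-and-cut on direction-wise formulations of the floor layout problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The floor layout problem (FLP) asks for a non-overlapping placement of $N$ boxes that minimizes a weighted sum of Manhattan distances. We bound what branch-and-cut can prove about it. We consider formulations in which each variable describes one coordinate direction and each constraint relies on the non-overlap of at most $r$ boxes. The refined unary formulation of Huchette, Dey and Vielma is an example with $r=2$. For bounded aspect ratios and a sufficiently large floor, a proof with $S$ nodes and split cuts exceeds the trivial two-box bound by a factor of at most $(r+\log S)\operatorname{polylog}N$. This holds for every nonnegative cost vector and for splits with arbitrary coefficients. For $r=2$, the smallest proof in this class that $L^2+1$ unit squares do not fit on an $L\times L$ floor has size $2^{\tilde\Theta(L)}$. The main tool is a nearly tight lower bound for dag-like two-party collision finding.

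## 1. Introduction

Huchette, Dey and Vielma [14] organize the mixed-integer formulations of the FLP around three choices: a disjunction for each pair of boxes, an encoding of it, and a set of valid inequalities. In their experiments good layouts appear early, while the lower bound rises slowly. The instances with twenty boxes keep gaps above 50% after four hours. This raises the question of how far better disjunctions, inequalities or branching rules could go.

We give a limit for *direction-wise* formulations. These consist of two one-dimensional models of arbitrary size, joined by constraints that each rely on the non-overlap of at most $r$ boxes. Our contributions are as follows.

1. **A limit that holds instance by instance.** For bounded aspect ratios, branch-and-cut with $S$ nodes and split cuts improves the two-box bound by a factor of at most $k=(r+\log S)\operatorname{polylog}N$, provided both sides of the floor are at least $4k$ times the square root of the largest area (Theorem 4.1). For unit squares with unit costs on a square floor, and constant $r$, proofs of polynomial size leave a multiplicative gap of $\sqrt N/\operatorname{polylog}N$.

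2. **The price of the area argument.** For $r=2$, proving that $L^2+1$ unit squares do not fit on an $L\times L$ floor takes $2^{L/\operatorname{polylog}L}$ nodes. One compact formulation in the class needs only $2^{O(L\log L)}$ nodes, so the exponent is sharp up to logarithmic factors.

3. **A nearly tight bound for collision finding.** Suppose one party assigns the boxes to $k$ columns and another assigns them to $k$ rows. We show that dag-like proofs that two boxes share a cell have length $2^{k/\operatorname{polylog}N}$ (Theorem 5.3). The exponent in [3] was $\sqrt k$.

The unary and two-bit encodings of [14] have variables that depend on both directions. For them we prove a limit under variable branching only (Proposition 4.5). The results on general splits are asymptotic, and we have not optimized the powers of $\log N$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results for the FLP. Section 5 reduces them to collision finding, which Section 6 treats. Section 7 concludes, and the longer proofs are in the appendices.

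## 2. Literature review

Mixed-integer models of the FLP were developed in [4, 17, 18, 22] and unified in [14]. Fravel and Hildebrand [9] gave a computer-aided proof that a fixed-width version of the refined unary formulation is ideal for two boxes. Huchette, Dey and Vielma [15] showed that several lifted linear and semidefinite relaxations do not improve on the two-box bound, and proposed aggregating bounds from small sets of boxes. Those theorems concern relaxations, whereas ours concern whole search trees.

Branching on general disjunctions is studied in proof complexity under the name stabbing planes [2]. Size lower bounds for it appear in [5, 7]. Gläser and Pfetsch [11] obtained bounds superpolynomial in the input length by extending Pudlák's interpolation method [20]. Their binary search over the smaller subtree is the idea behind our Proposition 5.2.

The refutations of Section 5 are the triangle-dags of Garg, Göös, Kamath and Sokolov [10]. Collision finding is the two-party form of the bit pigeonhole principle with $n=k^2$ holes. For cutting planes proofs of that principle, Hrubeš and Pudlák [13] proved a lower bound of $2^{\Omega(n^{1/8})}$, and Beame and Whitmeyer [3] proved $2^{\Omega(n^{1/4})}$. As far as we know, the best earlier exponent is $n^{1/3-\varepsilon}$, from the lifting theorem of de Rezende and Vinyals [6]. We obtain $\sqrt n/\operatorname{polylog}n$ for polynomially many pigeons.

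Our proof discards a few inputs at each line, as in [10, 12], and uses spread families, as in [16]. The counting in Appendix B adapts the arguments of Alweiss, Lovett, Wu and Zhang [1] and of Park and Pham [19]. Apart from textbook facts, the only result we use without proof is the spread lemma [8].

## 3. Preliminaries: Layouts, formulations, and certificates

Logarithms are in base two. We write $[N]=\{1,\dots,N\}$ and $\lambda=\lceil\log N\rceil$, where $N\ge2$.

The floor is $[0,L^x]\times[0,L^y]$. Box $i$ has an area $\alpha_i>0$ and an aspect ratio bound $\beta_i\ge1$. A *configuration* gives each box a center $(c_i^x,c_i^y)$ and widths $(\ell_i^x,\ell_i^y)$ so that it lies on the floor, has area at least $\alpha_i$, and has aspect ratio at most $\beta_i$. A *layout* is a configuration in which the boxes have disjoint interiors. Given weights $p_{ij}\ge0$, the cost of a configuration is
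$$\sum_{i<j}p_{ij}\big(|c_i^x-c_j^x|+|c_i^y-c_j^y|\big).$$

Our unit of comparison is
$$\omega=\sum_{i<j}p_{ij}\max\{\sqrt{\alpha_i},\sqrt{\alpha_j}\}.$$
If all $\beta_i\le\beta$, each width of box $i$ is at least $\sqrt{\alpha_i/\beta}$. Treating every pair on its own then gives a lower bound of at least $\omega/(2\sqrt\beta)$. This is the *two-box bound*.

### 3.1 Direction-wise formulations

**Definition 3.1.** A *direction-wise formulation* consists of two vector-valued maps $\varphi^x,\varphi^y$, a family of convex constraints, and a linear objective. The *lift* of a configuration is the point
$$\big(\varphi^x(c^x,\ell^x),\ \varphi^y(c^y,\ell^y)\big).$$
At every lift, the objective must equal the cost and the integer variables must be integral.

The formulation is *$r$-local* if each constraint has a set $U$ of at most $r$ boxes with the following property: the constraint holds at the lift of every configuration in which no two boxes of $U$ overlap.

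We place no limit on the number of variables or constraints, and the formulation may depend on $p$. A constraint may involve every box. The parameter $r$ only limits how much non-overlap is used to justify it.

**Observation 3.2.** *The refined unary formulation of [14] is direction-wise and 2-local. It stays so after adding any inequalities valid for two boxes, and any inequalities that follow from precedence along a single direction, such as the multi-box path inequalities of [14].*

To see this, let $\varphi^s$ list $c^s$, $\ell^s$, the distances $d^s_{ij}=|c^s_i-c^s_j|$, and the indicators $z^s_{ij}$ of $c^s_i+\ell^s_i/2\le c^s_j-\ell^s_j/2$. A two-box constraint, such as
$$z^x_{ij}+z^x_{ji}+z^y_{ij}+z^y_{ji}\ge1, \tag{1}$$
has $U=\{i,j\}$. A path inequality has $U=\emptyset$, whatever its length.

### 3.2 Branch-and-cut trees

**Definition 3.3.** A *tree* is a rooted binary tree whose edges carry weak or strict linear inequalities. At each internal node, every lift must satisfy at least one of the two outgoing inequalities.

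The tree *certifies* $\zeta\in\mathbb R\cup\{+\infty\}$ if, at every leaf, each point that satisfies the constraints and the inequalities on the path has objective value at least $\zeta$.

This allows any split $\pi^Tz\le\pi_0\ \vee\ \pi^Tz\ge\pi_0+1$ on the integer variables, including splits that mix the two directions. It also allows branching on continuous variables.

A split cut $g\le0$ is simulated by branching on $g\le0\vee g>0$ and applying the split below the second branch. This adds two infeasible leaves. A run with $n_1$ nodes and $n_2$ split cuts, such as Gomory or mixed-integer rounding cuts, therefore gives a tree with at most $n_1+2n_2$ leaves.

## 4. Bounds that a tree can certify

### 4.1 General disjunctions

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Take an FLP instance, an $r$-local direction-wise formulation with $r\ge2$, and a tree with $S$ leaves that certifies $\zeta$. Put*
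$$k=\big\lceil C_0(r+\log S)\lambda^{22}\big\rceil .$$
*If $\min\{L^x,L^y\}\ge4k\max_i\sqrt{\alpha_i}$, then $\zeta\le8k\omega$.*

The next two corollaries concern the same formulations, with $N$ unit squares ($\alpha_i=\beta_i=1$) on an $L\times L$ floor.

**Corollary 4.2.** *If all $p_{ij}=1$ and $L\ge\lceil\sqrt N\rceil$, then*
$$\zeta/\mathrm{OPT}=O\big((r+\log S)\lambda^{22}/\sqrt N\big).$$

*Proof.* At most $(2t+1)^2$ squares have centers within distance $t$ of a given center. Hence $\mathrm{OPT}=\Omega(\sqrt N\,\omega)$. If $L\ge4k$, the theorem gives $\zeta\le8k\omega$. Otherwise $\zeta\le\mathrm{OPT}\le2L\omega\le 8k\omega$. ∎

**Corollary 4.3.** *If $N>L^2$, every tree that certifies infeasibility has $r+\log S=\Omega(L/\lambda^{22})$.*

*Proof.* Here $\zeta=+\infty$, so the theorem forces $L<4k$. ∎

For $r=2$ and $N=L^2+1$, this is nearly sharp.

**Proposition 4.4.** *For integer $L\ge2$ and $N=L^2+1$ unit squares, some 2-local direction-wise formulation of polynomial size has a tree of splits with $2^{O(L\log L)}$ leaves that certifies infeasibility.*

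The proof is in Appendix D.

### 4.2 Other encodings

**Proposition 4.5.** *Take the unary, BLDP1 or sequence-pair formulation, as given in [14]. Add any inequalities, each valid for the same formulation written for at most $r$ of the boxes, where $r\ge3$. Suppose a tree with $S$ leaves branches only on 0/1 variables and certifies $\zeta$. Put $k=\lceil\sqrt{r+2\log S}\,\rceil$. If $\min\{L^x,L^y\}\ge4k\max_i\sqrt{\alpha_i}$, then $\zeta\le8k\omega$.*

The short proof, in Appendix E, is a delayer argument in the style of [21].

## 5. From trees to collisions

### 5.1 Test configurations

A *labeling* is a vector in $[k]^N$, and $\mu$ denotes the uniform measure on labelings. Let $h_i$ be the integer power of two with $\sqrt{\alpha_i}\le h_i<2\sqrt{\alpha_i}$. For labelings $a$ and $b$, the *test configuration* makes box $i$ a square of side $\sqrt{\alpha_i}$ with lower left corner
$$\big(h_i(k+a_i-1),\ h_i(k+b_i-1)\big).$$

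Box $i$ lies in $[kh_i,2kh_i]^2$. Under the floor condition of Theorem 4.1 this has three consequences.

- Every box lies on the floor.
- The cost is at most $8k\omega$.
- Boxes $i$ and $j$ can overlap only if $a_i=a_j$ and $b_i=b_j$.

Moreover, the lift has the form $(\varphi(a),\psi(b))$.

### 5.2 Refutations

Fix sets $X,Y$ of labelings. For $U\subseteq[N]$, let $\operatorname{Coll}(U)$ be the set of $(a,b)\in X\times Y$ such that $a_i=a_j$ and $b_i=b_j$ for some distinct $i,j\in U$. A *triangle* is a set
$$\{(a,b)\in X\times Y: f(a)+g(b)>0\},$$
where $f$ and $g$ are arbitrary real functions.

**Definition 5.1.** An *$r$-refutation* is a sequence of triangles, called lines, that ends with $X\times Y$. Each line is either *initial*, meaning contained in some $\operatorname{Coll}(U)$ with $|U|\le r$, or contained in the union of two earlier lines.

In the next two statements, $N_0$ is a large absolute constant.

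**Proposition 5.2.** *Let $N\ge N_0$, $k\le N$ and $r\ge2$. Consider points $(\varphi(a),\psi(b))$ for $(a,b)\in X\times Y$, which play the role of lifts. Suppose that all of them have objective value below $\zeta$. Suppose also that each constraint is convex and holds at all of them outside some $\operatorname{Coll}(U)$ with $|U|\le r$. If a tree with $S$ leaves certifies $\zeta$, then there is an $r$-refutation of length at most $2^{4\lambda(r+\log S)}$.*

The proof is in Appendix A.

**Theorem 5.3.** *Let $N\ge N_0$, $\lambda^{22}\le k\le N$ and $r\le k/\lambda^{21}$. If $\mu(X),\mu(Y)\ge1/2$, then every $r$-refutation has length at least $2^{k/\lambda^{21}}$.*

*Proof of Theorem 4.1.* Take $C_0=\max\{5,N_0\}$. If $k>N$, distinct labels give a layout of cost at most $8k\omega$. Its lift is feasible at some leaf, so $\zeta\le8k\omega$.

Otherwise $N\ge k\ge N_0$. Suppose $\zeta>8k\omega$. Proposition 5.2 applies to the test configurations with $X=Y=[k]^N$. It gives a refutation of length at most $2^{4\lambda(r+\log S)}<2^{k/\lambda^{21}}$, contrary to Theorem 5.3. ∎

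The bit pigeonhole principle gives each of $N$ pigeons a binary address among $n<N$ holes. Its clauses say that no two addresses agree.

**Corollary 5.4.** *Let $n$ be a power of four and $n<N\le n^{O(1)}$. Stabbing planes refutations of the bit pigeonhole principle have size $2^{\Omega(\sqrt n/\log^{22}n)}$. The same holds for cutting planes.*

*Proof.* Take $k=\sqrt n$, and let $a$ and $b$ hold the two halves of the addresses. Each clause holds outside some $\operatorname{Coll}(\{i,j\})$. Apply Proposition 5.2 and Theorem 5.3 with $r=2$ and $\zeta=+\infty$. ∎

## 6. A lower bound for refutations

Among $\sqrt k$ boxes, a random labeling repeats a label with constant probability. So even a large set of labelings may be unable to separate a fixed group of that size. To get beyond $\sqrt k$, we fix a small pattern on each side and rebuild the two patterns in turn. The new part of a pattern is kept random, which lets the other side adapt to it.

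We assume the hypotheses of Theorem 5.3 here and in Appendices B and C. Set
$$m=\big\lfloor k/(4\lambda^{20})\big\rfloor,\qquad w=4\lambda m .$$
Then $m\ge\lambda$ and $w\le k/\lambda^{19}$.

### 6.1 Thin sets and live rectangles

We identify a labeling with its graph in $[N]\times[k]$. A *pattern* $I$ is a labeling of a set $V(I)$ of at most $w$ boxes. A labeling $b$ *avoids* $I$ if $b_i\ne b_j$ whenever $i\ne j$ have the same label in $I$.

A random subset $T$ of $[N]\times[k]$ is *$R$-thin* if
$$\Pr[E\subseteq T]\le(R/k)^{|E|}\quad\text{for every set }E.$$
We use three immediate facts.

- A subset of an $R$-thin set is $R$-thin.
- The union of independent $R$-thin and $R'$-thin sets is $(R+R')$-thin.
- Conditioning on an event of probability at least $1/2$ at most doubles $R$.

**Spread lemma** ([8, Theorem 1.1], amplified by independent repetition). *There is an absolute constant $K\ge1$ with the following property. Let $T$ be a random subset of a finite set, with $|T|\le N$ and $\Pr[E\subseteq T]\le q^{|E|}$ for all $E$. Let $W$ contain each element independently with probability $Kq\lambda\le1$. With probability at least $0.99$, the set $W$ contains some value of $T$.*

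**Definition 6.1.** A set $A$ of labelings is *$R$-rich for* a pair of patterns $(I,J)$ if there is a random $a\in A$, called a *witness*, such that $a\supseteq I$, $a$ avoids $J$, and $a\setminus I$ is $R$-thin.

A rectangle $A\times B$ is *$R$-live* if, for some patterns $I$ and $J$, the set $A$ is $R$-rich for $(I,J)$ and $B$ is $R$-rich for $(J,I)$.

**Lemma 6.2.** *Let $A\times B\subseteq X\times Y$ be $R$-live, with $1\le R\le\lambda^4$.*

1. *It is not contained in any $\operatorname{Coll}(U)$ with $|U|\le r$.*
2. *If two triangles cover it, one of them contains a $2R$-live subrectangle.*

*Proof.* Take independent witnesses $a$ and $b$, and two boxes $i\ne j$. If they have the same label in $I$, then $b_i\ne b_j$. If they have the same label in $J$, then $a_i\ne a_j$. Otherwise each of the events $a_i=a_j$ and $b_i=b_j$ has probability at most $R^2/k$. So $\operatorname{Coll}(U)$ has probability at most $r^2R^4/k^2<1$.

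For the second part, let the first triangle be $\{f+g>0\}$, and let $\theta,\theta'$ be medians of $f(a),g(b)$. If $\theta+\theta'>0$, condition on $f(a)\ge\theta$ and $g(b)\ge\theta'$. The resulting subrectangle lies in the first triangle. Otherwise condition on $f(a)\le\theta$ and $g(b)\le\theta'$. This subrectangle misses the first triangle, so it lies in the second. ∎

### 6.2 Rebuilding the patterns

The next two propositions recover the factor of two lost in Lemma 6.2. They are proved in Appendices B and C.

**Proposition 6.3.** *For every set $A$ of labelings and every $f:A\to\mathbb R$, there is a subset $A^\flat$ with $\mu(A\setminus A^\flat)\le2^{-m}$ that has the following property for all $\theta,R,I,J$. If $A^\flat\cap\{f\ge\theta\}$ is $R$-rich for $(I,J)$, then there is a random pattern $I'$ such that*

- *$I'\setminus I$ is $4(R+3\lambda)$-thin, and*
- *$A\cap\{f\ge\theta\}$ is $24\lambda$-rich for $(I',J)$, for every value of $I'$.*

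**Proposition 6.4.** *Let $B$ be $R$-rich for $(J,I)$, with $1\le R\le\lambda^4$. Let $I'$ be a random pattern such that $I'\setminus I$ is $\lambda^6$-thin, and such that no two boxes ever have equal labels in both $I'$ and $J$. Then $B$ is $2K\lambda^2R$-rich for $(J,I')$, for some value of $I'$.*

Put $R_1=48K\lambda^3$.

**Corollary 6.5.** *Form $A^\flat$ from $(A,f)$ and $B^\flat$ from $(B,g)$. If*
$$(A^\flat\cap\{f\ge\theta\})\times(B^\flat\cap\{g\ge\theta'\})$$
*is $2R_1$-live, then $(A\cap\{f\ge\theta\})\times(B\cap\{g\ge\theta'\})$ is $R_1$-live.*

*Proof.* We omit the thresholds from the notation. Let $I,J$ be the given patterns.

Proposition 6.3 gives a random $I'$ for which $A$ is $24\lambda$-rich for $(I',J)$. Each value of $I'$ extends to a labeling that avoids $J$, so no two boxes have equal labels in both $I'$ and $J$. By Proposition 6.4 we can fix $I'$ so that $B^\flat$ is $4K\lambda^2R_1$-rich for $(J,I')$.

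Now exchange the roles. Proposition 6.3 gives a random $J'$ for which $B$ is $24\lambda$-rich for $(J',I')$. By Proposition 6.4 we can fix $J'$ so that $A$ is rich for $(I',J')$ with parameter $2K\lambda^2\cdot24\lambda=R_1$.

In both uses of Proposition 6.4, the richness parameter is $O(\lambda^3)$ and the new part of the pattern is $O(\lambda^5)$-thin. Its hypotheses therefore hold for $N\ge N_0$. ∎

### 6.3 Proof of Theorem 5.3

Let the lines be $\Delta_t=\{f_t+g_t>0\}$ for $t=1,\dots,M$. Put $X_0=X$, and let $X_t=X_{t-1}^\flat$ be formed with $f_t$. Define $Y_t$ in the same way with $g_t$.

We claim that $\Delta_t\cap(X_t\times Y_t)$ contains no $2R_1$-live rectangle. Suppose $A\times B$ is a counterexample with $t$ minimal. Put $\theta=\min_Af_t$ and $\theta'=\min_Bg_t$, so that $\theta+\theta'>0$. Corollary 6.5 gives an $R_1$-live rectangle inside $\Delta_t\cap(X_{t-1}\times Y_{t-1})$.

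By Lemma 6.2(1), the line $\Delta_t$ is not initial. By Lemma 6.2(2), some earlier line $\Delta_s$ contains a $2R_1$-live rectangle within $X_{t-1}\times Y_{t-1}\subseteq X_s\times Y_s$. This contradicts the minimality of $t$ and proves the claim.

If $M\le2^m/4$, then $X_M$ and $Y_M$ have measure at least $1/4$. Their uniform distributions are $4$-thin. So $X_M\times Y_M\subseteq\Delta_M$ is $4$-live with empty patterns, contrary to the claim. Hence $M>2^m/4\ge2^{k/\lambda^{21}}$. ∎

## 7. Conclusion

On large floors, stronger two-box inequalities, richer one-dimensional models and general splits cannot take a direction-wise formulation far beyond the two-box bound with a small tree. To escape Theorem 4.1, a formulation needs constraints that rely on the non-overlap of many boxes at once, or variables that depend on both directions. For example, the valid inequality $\sum_{i<j}(d^x_{ij}+d^y_{ij})\ge cN^{5/2}$, for a suitable constant $c>0$, reduces the gap in Corollary 4.2 to a constant.

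Two questions remain open. The first is whether the unary and sequence-pair encodings obey a similar limit under general splits. The second is whether $\log S$ can be replaced by $\sqrt{\log S}$ in the cost bound on an unbounded floor. We have shown sharpness only for infeasibility.

## Appendix A. Proof of Proposition 5.2

The *violation set* of a linear inequality is the set of $(a,b)$ whose point violates it. It is a triangle. Strictness does not matter here, since $X\times Y$ is finite.

For a node $u$, call the violation sets of the inequalities on the path to $u$ its *hypotheses*. Let $S_u$ be the number of leaves below $u$, and put $M_0=3((N+1)^r+S)$. We show by induction that there is a refutation of length at most $M_0S_u^{2\lambda}$ when the hypotheses of $u$ are also allowed as initial lines. At the root this proves the proposition, because $M_0S^{2\lambda}\le2^{4\lambda(r+\log S)}$.

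**Leaves.** For each $U$ with $|U|\le r$, take the convex hull of the points with $(a,b)\notin\operatorname{Coll}(U)$. For each path inequality, take the convex hull of the points that satisfy it. This gives $n\le(N+1)^r+S$ polytopes.

A point common to all of them would satisfy every constraint and path inequality, and would have objective value below $\zeta$. So their intersection is empty. By Farkas' lemma there are affine functions $g_1,\dots,g_n$, each nonpositive on its own polytope, with $\sum_t g_t\equiv1$.

The violation set of $g_t\le0$ lies in some $\operatorname{Coll}(U)$ or in a hypothesis. The violation set of a sum of two inequalities lies in the union of their violation sets. The partial sums therefore give a refutation with at most $3n$ lines.

**Internal nodes.** Let the children have $S_1\le S_2$ leaves, new hypotheses $\Gamma_1,\Gamma_2$, and refutations of lengths $M_1,M_2$. Every point satisfies one of the two branches, so $\Gamma_1\cap\Gamma_2=\emptyset$. We derive $\Gamma_2$ from copies of the first refutation and then append the second.

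After replacing function values by their ranks, we can write $\Gamma_2=\{\rho(a)>\rho'(b)\}$, where $\rho,\rho'$ are nonnegative integers with $\kappa=N\lambda+1$ bits. Let $\rho_j,\rho'_j$ be the integers formed by their leading $j$ bits, and put $\Theta_j=\{\rho_j(a)>\rho'_j(b)\}$. Then
$$\emptyset=\Theta_0\subseteq\Theta_1\subseteq\dots\subseteq\Theta_\kappa=\Gamma_2 .$$

For a triangle $\Gamma$, define $\Phi_j(\Gamma)=\Theta_{j-1}\cup(\Gamma\cap\Theta_j)$. This is again a triangle. Indeed, write $\Gamma=\{f(a)>f'(b)\}$ with values in $(0,1)$. Change $f(a)$ to $0$ when the $j$th bit of $\rho(a)$ is $0$, and change $f'(b)$ to $1$ when the $j$th bit of $\rho'(b)$ is $1$. Then
$$\Phi_j(\Gamma)=\{2\rho_{j-1}(a)+f(a)>2\rho'_{j-1}(b)+f'(b)\}.$$

Suppose $\Theta_{j-1}$ has been derived, and apply $\Phi_j$ to each line of the first refutation.

- Containments in unions are preserved.
- The hypothesis $\Gamma_1$ becomes $\Theta_{j-1}$.
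- Any other initial line $\Gamma$ has $\Phi_j(\Gamma)\subseteq\Theta_{j-1}\cup\Gamma$, so it costs one extra line.
- The last line becomes $\Theta_j$.

The empty triangle $\Theta_0$ is initial. After $\kappa$ rounds and the second refutation, the total length is at most $(2\kappa+1)M_1+M_2$. Finally, $2\kappa+1\le2^{2\lambda}-1$, and
$$(2^{2\lambda}-1)S_1^{2\lambda}+S_2^{2\lambda}\le(S_1+S_2)^{2\lambda}$$
because $(S_1+s)^{2\lambda}-s^{2\lambda}$ increases with $s$. ∎

## Appendix B. Proof of Proposition 6.3

**Step 1: one round of resampling.** Let $C$ be the union of three independent uniform labelings, so $C$ is $3$-thin. Given $a\in A$, a pattern $J$ avoided by $a$, and $T\subseteq a$, say that $C$ *succeeds* if some $a'\in A$ satisfies
$$a'\subseteq a\cup C,\qquad f(a')\ge f(a),\qquad a'\text{ avoids }J,\qquad |(a'\cap T)\setminus C|\le|T|/2+m. \tag{2}$$
Call $a$ *stuck in $A$* if, for some such $J$ and $T$, the set $C$ fails with probability more than $1/(2\lambda)$. We claim that the stuck labelings have measure at most $2^{-m}/\lambda$.

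Fix one such pair $J(a),T(a)$ for each stuck $a$. Generate a uniform $a$ and an independent $C$ as follows. Fill an $N\times4$ array $Z$ with independent uniform labels, and choose $\sigma\in[4]^N$ uniformly. Put $a_i=Z_{i,\sigma_i}$, and form $C$ from the other entries.

When $a$ is stuck, let $F$ be the set of positions $(i,t)$, with $i\in V(J(a))$ and $t\ne\sigma_i$, whose entry also occurs in another row of $V(J(a))$. Given $a$, the expectation of $|F|$ is at most $3w\cdot4w/k$. So $|F|$ exceeds $h=48\lambda w^2/k$ with probability at most $1/(4\lambda)$.

Let $\mathcal E$ be the event that $a$ is stuck, $C$ fails, and $|F|\le h$. Then
$$\Pr[\mathcal E]\ge\mu(\text{stuck})/(4\lambda).$$

Now fix $Z$ and a value of $F$. Let $\Sigma$ be the set of $\sigma$ that produce $\mathcal E$ with this $F$. If $\Sigma$ is nonempty, choose $\sigma\in\Sigma$ with $f(a)$ least, and write $J=J(a)$ and $T=T(a)$.

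Take any $\sigma'\in\Sigma$, with labeling $a'\in A$. The first two conditions in (2) hold. Since $\sigma'$ produces the same $F$, it selects no position of $F$. Hence $a'_i=a'_j$ for distinct $i,j\in V(J)$ forces $\sigma'_i=\sigma_i$ and $\sigma'_j=\sigma_j$, and so $a_i=a_j$. Thus $a'$ avoids $J$.

Because $C$ fails, the last condition in (2) must be false. So $\sigma'$ agrees with $\sigma$ in more than $|T|/2+m$ of the $|T|$ rows of $T$. It follows that
$$|\Sigma|\le2^{|T|}\,4^{N-|T|/2-m}=4^{N-m}.$$

There are at most $(4N+1)^h$ values of $F$, and $h\le192m/\lambda^{17}$. Therefore
$$\mu(\text{stuck})\le4\lambda(4N+1)^h4^{-m}\le2^{-m}/\lambda .$$

**Step 2: iteration.** Put $A_0=A$, and obtain $A_{t+1}$ by deleting the labelings stuck in $A_t$. Let $A^\flat=A_\lambda$. Then $\mu(A\setminus A^\flat)\le2^{-m}$.

Let $a^0$ be a witness for $A^\flat\cap\{f\ge\theta\}$, and put $T_0=a^0$. Take independent copies $C_1,\dots,C_\lambda$ of $C$. In round $t$, the labeling $a^{t-1}$ is not stuck in $A_{\lambda-t}$. So, except with probability $1/(2\lambda)$, condition (2) with $T=T_{t-1}$ gives some $a^t\in A_{\lambda-t}$. Put $T_t=(a^t\cap T_{t-1})\setminus C_t$. By induction,
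$$a^t\setminus T_t\subseteq C_1\cup\dots\cup C_t .$$

All rounds succeed with probability at least $1/2$. Condition on this, and write $a^*=a^\lambda$ and $T^*=T_\lambda$. Then:

- $a^*$ lies in $A\cap\{f\ge\theta\}$ and avoids $J$;
- $|T^*|\le N2^{-\lambda}+2m\le3m$;
- $a^*\setminus T^*$ is $6\lambda$-thin;
- $a^*\setminus I$ is $2(R+3\lambda)$-thin.

Summing over the possible values of $E\cap T^*$ gives, for every set $E$,
$$\Pr[E\subseteq a^*]\le k^{3m}(12\lambda/k)^{|E|}. \tag{3}$$

**Step 3: the new pattern.** Call a pattern $I'$ *good* if $A\cap\{f\ge\theta\}$ is $24\lambda$-rich for $(I',J)$. Let $\mathcal G$ be the event that $a^*$ contains no good pattern, and suppose $\Pr[\mathcal G]\ge1/2$.

Choose an inclusion-maximal $E$ with
$$\Pr[E\subseteq a^*\mid\mathcal G]\ge(24\lambda/k)^{|E|}.$$
The empty set qualifies, so $E$ exists. By (3), $2^{|E|}\le2k^{3m}$. Hence $|E|\le3m\lambda+1\le w$, and $E$ is a pattern.

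By maximality, $a^*\setminus E$ is $24\lambda$-thin conditional on $\mathcal G$ and $E\subseteq a^*$. So $E$ is good, which contradicts the definition of $\mathcal G$.

Thus $\Pr[\mathcal G]<1/2$. Condition on the complement, and let $I'$ be a good pattern contained in $a^*$. Then $I'\setminus I$ is $4(R+3\lambda)$-thin. ∎

## Appendix C. Proof of Proposition 6.4

Replace $B$ by the support of its witness. Then every $b\in B$ contains $J$ and avoids $I$. Put $O=V(I)\cup V(J)$, $Q=KR\lambda$ and $\delta=\lambda^{-5}$.

Let $D^1,\dots,D^\lambda$ be independent subsets of $[N]\times[k]$, independent of $I'$, each containing every element independently with probability $Q/k$. Write $D^t_i$ for the labels of box $i$ in $D^t$. Let $D^+=\bigcup_tD^t$, and let the *list* $\Lambda_i$ be the set of labels of box $i$ in $J\cup D^+$. By a Chernoff bound, all lists have size at most $\lambda^7$ with probability $1-o(1)$.

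For $\tau\in[\lambda]^N$, let $D(\tau)$ give box $i$ the labels $D_i^{\tau_i}$. For each $\tau$, the spread lemma gives
$$\Pr[\text{some }b\in B\text{ lies in }J\cup D(\tau)]\ge0.99. \tag{4}$$

**Step 1: resolving conflicts.** Call $i\in V(I')\setminus O$ *contested* if some $j\ne i$ has $I'(j)=I'(i)$ and $\Lambda_i\cap\Lambda_j\ne\emptyset$. Let $\operatorname{Con}(I')$ be the set of contested boxes. Call $I'$ *nice* if both of the following hold.

- (a) Each $i\in V(I')\setminus O$ has an index $t_i(I')$ such that $D_i^{t_i(I')}$ misses $\Lambda_j$ for all $j\in V(I')\setminus\{i\}$.
- (b) If distinct $i,j\in O$ have the same label in $I'$ and $\Lambda_i\cap\Lambda_j\ne\emptyset$, then both have that label in $I$.

Given the other lists, each of size at most $\lambda^7$, the indices fail in (a) independently, each with probability at most $w\lambda^7Q/k\le1/4$. So (a) fails with probability at most $N4^{-\lambda}+o(1)$.

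For (b), fix a pair in $O$. If it has equal labels in $J$, it never has equal labels in $I'$. Otherwise its lists meet with probability at most $\lambda^{14}/k$. Independently, it has equal labels in $I'$, not both taken from $I$, with probability at most $3\lambda^{12}/k$. So (b) fails with probability at most $6w^2\lambda^{26}/k^2$.

Hence $I'$ is nice with probability $1-o(1)$. We also have the following.

> $(*)$ If $I'$ is nice and $\tau_i=t_i(I')$ for all $i\in\operatorname{Con}(I')$, then every $b\in B$ contained in $J\cup D(\tau)$ avoids $I'$.

Indeed, suppose $I'(i)=I'(j)$ and $b_i=b_j$ with $i\ne j$. Then the two lists meet. If $i,j\in O$, condition (b) contradicts the fact that $b$ avoids $I$. Otherwise we may assume $i\notin O$. Then $i$ is contested, and (a) gives $b_i\notin\Lambda_j$, a contradiction.

**Step 2: the contested set is spread.** We claim that, with probability $1-o(1)$ over the lists,
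$$p_T:=\Pr_{I'}[T\subseteq\operatorname{Con}(I')]\le(16\sqrt\delta)^{|T|}\quad\text{for all }T\subseteq[N]. \tag{5}$$

It suffices to consider $T\subseteq[N]\setminus O$ with $1\le t=|T|\le w$. Fix the lists on $T$, each of size at most $\lambda^7$. Let $I_1,I_2,\dots$ be independent copies of $I'$. We prove the following by induction on $n\le\lambda$.

> Let $H\supseteq T\cup O$ have size at most $(3+\lambda-n)w$, and fix the remaining lists on $H$ arbitrarily. Then $T\subseteq\operatorname{Con}(I_s)$ holds for all $s\le n$ with probability at most $(2\sqrt\delta)^{tn}$.

The case $n=0$ is trivial. For $n\ge1$, condition on $I_1$. Only values with $T\subseteq V(I_1)$ contribute. Let $T_1$ be the set of boxes in $T$ that share their $I_1$-label with another box of $H$.

Each $i\in T\setminus T_1$ needs a partner in $V(I_1)\setminus H$ that has the same label and whose list meets $\Lambda_i$. These partners are distinct, since the boxes of $T\setminus T_1$ have distinct labels. There are at most $w^{t-|T_1|}$ choices of partners. Each choice works with probability at most $(\lambda^{14}/k)^{t-|T_1|}$.

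For each choice, condition on the lists of the partners, add the partners to $H$, and apply the induction hypothesis. Since $w\lambda^{14}/k\le\delta$, it remains to show
$$\mathbb E\,\delta^{\,t-|T_1|}\le(2\sqrt\delta)^t. \tag{6}$$

Order $H$ with $T$ last. Let $T_2$ be the set of boxes in $T$ whose $I_1$-label occurs earlier in $H$. Each box of $T_1\setminus T_2$ is the first in $H$ with its label, and that label occurs again in $T_2$. So $|T_1|\le2|T_2|$.

Fix $U\subseteq T$. To bound $\Pr[T_2=U]$, specify for each $i\in U$ the first box of $H$ with the same label. There are at most $|H|^{|U|}$ choices, and these first boxes lie outside $U$. Now sum over their labels and use thinness. Each first box contributes a factor of at most $\lambda^6+1$, where the $1$ accounts for its label in $I$, if it has one. Each box of $U$ lies outside $V(I)$ and contributes $\lambda^6/k$. Hence
$$\Pr[T_2=U]\le(2|H|\lambda^{12}/k)^{|U|}\le\delta^{|U|}.$$
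The expectation in (6) is therefore at most
$$\sum_{U\subseteq T}\delta^{\,|U|+\max\{0,\,t-2|U|\}}\le2^t\delta^{t/2}.$$
This completes the induction.

Taking $n=\lambda$ and $H=T\cup O$ gives $\mathbb E\,p_T^{\lambda}\le(2\sqrt\delta)^{t\lambda}$. By Markov's inequality, (5) fails for $T$ with probability at most $8^{-t\lambda}\le N^{-3t}$. A union bound over $T$ proves the claim.

**Step 3: choosing the pattern.** With probability at least $0.9$, the sets $D^1,\dots,D^\lambda$ have all of the following properties.

- Inequality (5) holds.
- The pattern $I'$ is nice with conditional probability at least $0.9$.
- For at least half of all $\tau$, some $b\in B$ lies in $J\cup D(\tau)$.

The last two follow from Step 1 and (4) by Markov's inequality. Fix such sets. Call $I'$ *served* if some $b\in B$ contained in $J\cup D^+$ avoids it. Let $\mathcal F$ be the family of nice patterns that are not served, and suppose $\Pr[I'\in\mathcal F]\ge0.1$.

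Conditional on $I'\in\mathcal F$, the set $\operatorname{Con}(I')$ satisfies the hypothesis of the spread lemma with $q=1/(K\lambda^2)$, since $160\sqrt\delta\le q$. So a random $W\subseteq[N]$ of density $1/\lambda$ contains $\operatorname{Con}(I')$ for some $I'\in\mathcal F$ with probability at least $0.99$.

Let $\tau$ be uniform. One box at a time, replace the requirement $i\in W$ by the requirement $\tau_i=t_i(I')$. This never lowers the probability that some $I'\in\mathcal F$ has all its requirements met. To see this, fix the other coordinates. If the outcome is still undecided, its probability is $1/\lambda$ before the replacement and at least $1/\lambda$ after it.

Thus at least 99% of all $\tau$ satisfy the hypothesis of $(*)$ for some $I'\in\mathcal F$. One such $\tau$ also admits a labeling $b\in B$ inside $J\cup D(\tau)$. By $(*)$, that $I'$ is served, a contradiction.

So $\Pr[I'\in\mathcal F]<0.1$. Overall, $I'$ is served with probability at least $0.9\cdot0.8>1/2$. Fix a value of $I'$ that is served with probability at least $1/2$, and condition on its being served. The serving labeling $b$ contains $J$ and avoids $I'$. Finally, $b\setminus J\subseteq D^+$ is $2\lambda Q$-thin, and $2\lambda Q=2K\lambda^2R$. ∎

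## Appendix D. Proof of Proposition 4.4

Start from the refined unary formulation. For each direction $s$ and each $t\in[L]$, add a 0/1 variable $u^s_{it}$ that indicates $c_i^s-\frac12\in[t-1,t)$. Add the constraints
$$\sum_tu^s_{it}=1,\qquad u^s_{it}+u^s_{jt}+z^s_{ij}+z^s_{ji}\le2,$$
which hold at every lift.

For $t=1,\dots,L$ in turn, split on $\sum_iu^x_{it}\le L$ or $\sum_iu^x_{it}\ge L+1$. The node at which all these sums are at most $L$ is infeasible.

Below a branch with sum at least $L+1$, branch on $u^x_{1t},u^x_{2t},\dots$ until $L+1$ of them equal one or all are fixed. This gives at most $(N+1)^{L+1}$ leaves, and those with fewer than $L+1$ ones are infeasible.

At each remaining leaf, determine the rows of the $L+1$ chosen boxes by branching on $u^y$. This takes at most $(L+1)^{L+1}$ leaves. Two of these boxes share a row as well as a column, which contradicts (1). The whole tree has $2^{O(L\log L)}$ leaves. ∎

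## Appendix E. Proof of Proposition 4.5

Give any set of at most $k^2$ boxes distinct, uniformly random label pairs in $[k]^2$, and place them as in Section 5.1. These distributions are consistent under restriction.

Encode a pair as horizontally separated if its left edges differ, and as vertically separated otherwise. Each variable is then a function of at most two label pairs. Every constraint on the placed boxes holds. In particular, the two sequence-pair bits describe lexicographic orders, so they are transitive.

Walk down the tree while maintaining an event $\mathcal E$ of positive probability, initially the sure event. If the branching variable is constant given $\mathcal E$, follow that value. Otherwise move to a child with at most half of the leaves, and add its value to $\mathcal E$. The second case occurs at most $\log S$ times, so $\mathcal E$ involves at most $2\log S$ boxes.

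At the leaf, set each variable to its conditional expectation given $\mathcal E$. This point respects the branching decisions. Each constraint, together with $\mathcal E$, involves at most $r+2\log S\le k^2$ boxes, so it holds by convexity. The objective value is at most $8k\omega$, and hence $\zeta\le8k\omega$. ∎
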